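# Probabilistic Submodular Maximization When Each User Sees Few Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In probabilistic submodular maximization, the utility functions of sampled users are used to learn a summary of $\ell$ items, from which each future user picks $k$. Existing guarantees assume that every training user can be asked about the whole catalog. We ask what can be learned when each of $m$ training users is shown only $q$ items, possibly far fewer than the summary will contain.

We determine the optimal approximation ratio up to an absolute constant, for all $k$, $\ell$, $q$ and catalog sizes, and all $m$ above a fixed polynomial. On a large catalog, a constant ratio requires $\Theta(\sqrt{k\ell})$ items per user, and for $\sqrt{k\ell}\ll q\ll\ell$ it requires $\exp(\Theta(k\ell/q))$ users. We also find a purely statistical threshold at $1-1/e$. Every smaller ratio is attainable with $O(\sqrt{k\ell})$ uniformly random items per user. For $k\ge\log\ell$, every larger ratio needs $\Omega(\ell)$ items per user, even with unlimited users and computation.

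## 1. Introduction

A recommender system that maximizes a submodular utility for each of its users can save time by shrinking its catalog in advance. Stan et al. (2017) formalized this as a learning problem. From sampled utility functions, one selects $\ell$ of the $n$ items so that a new user finds a good $k$-set among them. They bounded the number of samples needed and gave a constant-factor algorithm, ReplacementGreedy.

In that framework only the *test* users enjoy a reduced ground set. Every *training* user is asked about all $n$ items. Real users rate few items, and the movie experiments of Stan et al. had to either give unrated movies no value or impute the ratings. This suggests a question: **how small can the ground set of a training user be?**

With enough users, $\ell$ items each certainly suffice, since every candidate summary can then be tried out. With $q<\ell$ items, nobody ever sees a whole summary. The obvious response is to learn a summary of size $q$ and accept the ratio $q/\ell$. We show that, with enough users and a large catalog, the optimal ratio is instead

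$$\Theta\Big(\min\Big\{1,\ \frac{q^2}{\ell},\ \frac{q}{\sqrt{k\ell}}\Big\}\Big),$$

and we determine how it deteriorates as users become scarce. Our algorithm, ExtrapolatedGreedy, runs stochastic greedy with samples that are much too small. It then combines the outcomes with signed weights to infer what a far more selective procedure would have done.

We also show that $1-1/e$, familiar as a computational barrier, is a barrier to identification. Crossing it raises the required number of items per user from about $\sqrt{k\ell}$ to $\ell^{1-O(1/k)}$.

**Related work.** Two-stage submodular maximization was introduced by Balkanski et al. (2016). Its probabilistic (Stan et al., 2017), streaming and distributed (Mitrovic et al., 2018), and online (Nikolaou et al., 2025) versions place no limit on the items about which a function is queried.

Our access model is a form of restricted focus of attention (Ben-David & Dichterman, 1998). It has been studied for approval elections, where voter coverage is our objective with $k=1$ and binary utilities. The adaptive algorithms of Halpern et al. (2023) and Lindeboom et al. (2026) show each voter more than $\ell$ candidates. Halpern et al. also obtain justified representation with $2\ell/3$ candidates. For a single submodular function, Downie et al. (2022) show that values of sets of size $q$ cannot guarantee a ratio above $q/k$.

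The closest results concern estimation with $k=1$. Linial & Nisan (1990) proved that, for $q\le\sqrt\ell$, the $q$-wise intersections of $\ell$ events determine the probability of their union up to a factor $\Theta(\ell/q^2)$. Chierichetti et al. (2024) found a square-root slate size for learning random utility models. The dual view of such results is bounded indistinguishability (Bogdanov et al., 2016), with related trade-offs between polynomial degree and weight (Bogdanov & Williamson, 2017; Huang & Viola, 2022). We use this polynomial method throughout. The new difficulties are that a user's value is a maximum over $k$-sets of an arbitrary submodular function, and that lower bounds must prevent *finding* a good summary as well as evaluating one.

Our algorithm builds on stochastic greedy (Mirzasoleiman et al., 2015) and random greedy (Buchbinder et al., 2014). The rate $\sqrt{k\ell}$ is suggested by the quantum cost of finding the best $k$ of $\ell$ numbers (Dürr et al., 2006), although our proofs are classical. Our bound at $1-1/e$ starts from the hidden-optimum functions of Nemhauser & Wolsey (1978) and Vondrák (2013). It needs many overlapping optima that can be switched on independently. Balcan & Harvey (2011) achieved such control for sets of low value, and Sherstov (2022) proved analogous near-linear degree bounds for DNF formulas.

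## 2. Problem Setup

Let $|\Omega|=n$ and $1\le k\le\ell\le n$. A user is a monotone submodular function $f:2^\Omega\to[0,1]$ with $f(\emptyset)=0$, drawn from an unknown distribution $\mathbb D$. Write $f(y\mid A)=f(A\cup\{y\})-f(A)$ and

$$G(S)=\mathbb E_{f\sim\mathbb D}\max_{T\subseteq S,\,|T|\le k}f(T),\qquad \mathrm{OPT}=\max_{|S|\le\ell}G(S).$$

A **$(q,m)$-learner** interacts with $m$ independent users. In each step it shows one more item to one user, and learns that user's function on all subsets of the items shown to her so far. No user is shown more than $q$ items. Finally, it outputs a set $S$ with $|S|\le\ell$. The learner may be randomized and adaptive, and may return to earlier users. Our lower bounds hold in this generality, while our algorithms only ever evaluate sets of size at most $k$.

**Two standard tools.** Logarithms are natural, and $\|\nu\|$ denotes the total variation norm of a signed measure. The following facts can be found in Rivlin (1990, Chapter 2).

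- *V. A. Markov's inequality.* If a polynomial of degree at most $d$ is bounded by 1 in absolute value on $[0,1]$, then its coefficient of $t^a$ is at most $(2d)^{2a}/(2a)!$ in absolute value. This bound is at most $(ed/a)^{2a}$ for $a\ge1$, and its sum over $a\ge0$ is at most $e^{2d}$.
- *Duality.* Give the polynomials of degree at most $d$ the supremum norm on a compact interval. A linear functional of norm $M$ on this space is integration against a finitely supported signed measure on the interval with $\|\nu\|\le M$.

## 3. Learning from Few Items per User

**Bad Example.** Let all users have the function $f(T)=\frac1k\min\{|T|,\ q+|T\cap O|,\ k\}$, where $O$ is a hidden $k$-set. No $q$ items reveal anything about $O$, so on a large catalog the ratio is at most about $q/k$. This is essentially the example of Downie et al. (2022). It says nothing once $q\ge k$, because a single function can then be pieced together from many users. A heterogeneous population is harder.

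**The optimal ratio.** Define

$$J=\min\Big\{q,\ \log m+\frac{qk}{\ell}\Big\},\qquad \psi=\min\Big\{1,\ \frac{qJ}{\ell},\ \sqrt{\frac{qJ}{k\ell}}\Big\},\qquad \rho=\max\Big\{\frac\ell n,\ \psi\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $\epsilon\in(0,1)$ and $m\ge(2n/\epsilon)^C$, some $(q,m)$-learner runs in time polynomial in $m$ and achieves $\mathbb E\,G(S)\ge c\rho\,\mathrm{OPT}-\epsilon$ for every $\mathbb D$.*

*(b) If $m\ge\max\{n,3\}$, then for every $(q,m)$-learner there is a $\mathbb D$ with $\mathrm{OPT}\ge1/27$ and $\mathbb E\,G(S)\le C\rho$. This distribution is supported on matroid rank functions divided by $k$.*

Since $\rho\ge1/n$, the two parts match when $\epsilon$ is a small multiple of $1/n$. For $m\ge e^q$ we have $J=q$, which gives the formula in the introduction. For $m$ polynomial in $n$, the ratio $\psi$ exceeds the obvious $q/\ell$ by a factor of at most $O(\log n)$. In general, when $n\gg\ell$, the number of items per user needed for a small constant ratio is

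$$\Theta\Big(\sqrt{k\ell}+\min\Big\{\ell,\ \frac{k\ell}{\log m}\Big\}\Big).$$

**The threshold at $1-1/e$.** With enough users, $O(\sqrt{k\ell})$ items give every ratio below $1-1/e$, even if the learner has no say in which items are shown.

**Theorem 2.** *For $\epsilon\in(0,1/2)$ there is a $q=O(\sqrt{k\ell}\log(1/\epsilon))$ with the following property. If each of $m=O\big((e^2n/\ell)^{2q}\,\ell\,\epsilon^{-2}\log(n/\epsilon)\big)$ users is shown $q$ independent uniform items, one can find $S$ with $\mathbb E\,G(S)\ge(1-1/e)\mathrm{OPT}-\epsilon$.*

**Theorem 3.** *For every $\epsilon>0$ there is a $C$ with the following property. Let $n\ge C\ell^2$ and $1\le q\le\ell^{1-C/k}/C$. For every $m$ and every $(q,m)$-learner, there is a $\mathbb D$ with $\mathrm{OPT}\ge1/27$ and $\mathbb E\,G(S)\le(1-1/e+\epsilon)\mathrm{OPT}$.*

Thus, for $k\ge\log\ell$, a large catalog and unlimited users, each fixed ratio in $(0,1-1/e)$ needs $\Theta(\sqrt{k\ell})$ items per user, and each fixed ratio in $(1-1/e,1)$ needs $\Theta(\ell)$. Theorems 1(a) and 2 are proved in Section 5, and the lower bounds in the appendix.

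## 4. Algorithm

A *profile* is a polynomial $\Phi$ that is nondecreasing on $[0,1]$ with $\Phi(0)=0$ and $\Phi(1)=1$. Given a user $f$ and a distribution $x$ on $\Omega$, the **$(x,\Phi)$-greedy process** starts from $A_0=\emptyset$. In step $i$ it sorts $\Omega$ as $y_1,\dots,y_n$ by decreasing $f(y\mid A_{i-1})$, breaking ties by a fixed order. With $s_j=x(\{y_1,\dots,y_j\})$, it picks

$$a_i=y_j\quad\text{with probability}\quad\Phi(s_j)-\Phi(s_{j-1}),$$

and sets $A_i=A_{i-1}\cup\{a_i\}$.

The profile $1-(1-s)^j$ is easy to run: draw $j$ items from $x$ and take the best. A general profile cannot be run so cheaply, but it has an expansion

$$\Phi(s)=\sum_{j=1}^{\deg\Phi}c_j\big(1-(1-s)^j\big).$$

Call $w=\sum_j|c_j|$ its *weight*. The $c_j$ are the coefficients of $1-\Phi(1-u)$, so $w\le e^{2\deg\Phi}$ by Markov's inequality.

**Lemma 1.** *Let $H(f;a_1,\dots,a_r)\in[0,1]$. Draw $j_1,\dots,j_r$ independently with probabilities $|c_j|/w$, and in step $i$ take the best of $j_i$ samples from $x$. Then $w^r\prod_i\operatorname{sign}(c_{j_i})\cdot H$ is an unbiased estimate of the mean of $H$ under the $(x,\Phi)$-greedy process. It is bounded by $w^r$ in absolute value and uses at most $r\deg\Phi$ samples.*

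*Proof.* The probability of a trajectory is a product of $r$ transition probabilities, each linear in $\Phi$. Substitute the expansion into each factor. □

The next lemma gives a profile that is as selective as the best of $bd^2$ samples, but has degree only $O(bd)$.

**Lemma 2.** *For integers $b,d\ge1$ and $N=bd^2$, there is a profile of degree less than $2bd$ and weight at most $e^{6(d-1)}$ such that, on $[0,1]$,*

$$\Phi(s)\ge\tfrac1{28}\min\{1,Ns\},\qquad Ns\,(1-\Phi(s))\le7,\qquad\Phi'(s)\le7N.$$

ExtrapolatedGreedy takes integers $r,b,d\ge 1$ with $r\le k$ and $\lambda:=rN\le\ell$, and uses this profile. Taking expectations over $f\sim\mathbb D$ and the process, define

$$V(x)=\mathbb E f(A_r),\qquad g_x(y)=\frac1r\sum_{i=1}^r\mathbb E\big(f(y\mid A_{i-1})-f(a_i\mid A_{i-1})\big)_+ .$$

The score $g_x(y)$ measures how much item $y$ would improve on the choices of the process. By Lemma 1, an unbiased estimate of it can be obtained from one user who sees at most $2rbd$ items, including $y$.

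**Algorithm 1** ExtrapolatedGreedy

1. Set $\delta=\epsilon/\ell$ and $R=\lceil4\delta^{-2}\log(2n)\rceil$. Let $x_1$ be uniform on $\Omega$.
2. For $t=1,\dots,R$:
   - For each $y\in\Omega$, average the estimates of $g_{x_t}(y)$ from $\lceil32w^{2r}\delta^{-2}\log(4Rn/\epsilon)\rceil$ fresh users. Clip the result to $[0,1]$ and call it $\hat g_t(y)$.
   - Set $x_{t+1}(y)\propto x_t(y)\exp(\delta\hat g_t(y))$.
3. Choose $t\in\{1,\dots,R\}$ uniformly and return $\lambda$ independent samples from $x_t$.

**Why does ExtrapolatedGreedy work?** The process rarely passes over a much better item, so the average score under $x$ is small. If $V(x)$ is far below $\mathrm{OPT}$, the items of an optimal summary have large scores. Multiplicative weights prevents such a gap from persisting. Finally, $\lambda$ samples from $x$ are enough for a test user to imitate the process.

**Proposition 1.** *For an absolute constant $C_0$, ExtrapolatedGreedy uses at most $e^{12r(d-1)}(2n/\epsilon)^{C_0}$ users, shows each at most $2rbd$ items, and achieves*

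$$\mathbb E\,G(S)\ge\frac1{1600}\min\Big\{\frac rk,\frac\lambda\ell\Big\}\mathrm{OPT}-\epsilon .$$

## 5. Analysis

**Proof of Lemma 2.** Let $T_d$ be the Chebyshev polynomial and put $s=\sin^2\theta$ with $\theta\in[0,\pi/2]$. The Jackson kernel

$$K(s)=\Big(\frac{1-T_d(1-2s)}{2d^2s}\Big)^2=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^4$$

is a polynomial of degree $2d-2$ with $0\le K(s)\le\min\{1,(d^2s)^{-2}\}$. If $s\le d^{-2}$, then $d\theta\le\pi/2$, so $K(s)\ge(2/\pi)^4>1/7$. Hence $\int_0^1K\in[1/(7d^2),\,2/d^2]$. The profile $\Psi(s)=\int_0^sK\big/\int_0^1K$ therefore satisfies

$$\Psi(s)\ge\tfrac1{14}\min\{1,d^2s\},\qquad1-\Psi(s)\le\frac7{d^2}\Big(\frac1s-1\Big),\qquad\Psi'(s)\le7d^2.$$

Its weight is 1 if $d=1$, and at most $e^{4d-2}\le e^{6(d-1)}$ otherwise.

Set $\Phi(s)=\Psi(1-(1-s)^b)$. This replaces $u$ by $u^b$ in $1-\Psi(1-u)$, so the weight is unchanged. The three inequalities follow because $1-(1-s)^b$ is at least $bs/(1+bs)$ and has derivative at most $b$. □

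For any profile, condition on $f$ and $A_{i-1}$, and let $s(u)=x(\{y:f(y\mid A_{i-1})>u\})$. The chosen item has marginal value above $u$ with probability $\Phi(s(u))$. Thus

$$\mathbb E\big[f(a_i\mid A_{i-1})\,\big|\,f,A_{i-1}\big]=\int_0^1\Phi(s(u))\,du.\tag{1}$$

**Lemma 3.** *Let $S^*$ be an optimal summary. For every $x$:*

1. $\sum_yx(y)g_x(y)\le196\,V(x)/\lambda$.
2. $\sum_{y\in S^*}g_x(y)\ge\mathrm{OPT}-(1+k/r)V(x)$.
3. *If $S$ consists of $\lambda$ independent samples from $x$, then $\mathbb E\,G(S)\ge V(x)/8$.*

*Proof.* (1) Lemma 2 gives $Ns(1-\Phi(s))\le7\min\{1,Ns\}\le196\,\Phi(s)$. Given $f$ and $A_{i-1}$, an independent $y\sim x$ satisfies

$$\mathbb E\big(f(y\mid A_{i-1})-f(a_i\mid A_{i-1})\big)_+=\int_0^1s(u)\big(1-\Phi(s(u))\big)\,du.$$

By (1), this is at most $196/N$ times the expected gain of step $i$. Average over $i$, noting that the expected gains sum to $V(x)$.

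(2) Let $T\subseteq S^*$ be the best set of at most $k$ items for $f$. By monotonicity and submodularity, for each $i$,

$$f(T)\le f(A_r)+k\,f(a_i\mid A_{i-1})+\sum_{y\in S^*}\big(f(y\mid A_{i-1})-f(a_i\mid A_{i-1})\big)_+ .$$

Average over $i$ and take expectations.

(3) Fix $f$, and let $\pi(y\mid A)$ be the transition probability of the process. Since $\Phi'\le7N$, we have $\pi(y\mid A)\le7Nx(y)$. Split the samples into $r$ batches of size $N$ and start with $A=\emptyset$. Scan each batch, accepting $y$ with probability $\pi(y\mid A)/(7Nx(y))$. Add the first accepted item of the batch, if there is one, to $A$.

Whatever $A$ is, a batch succeeds with probability $p=1-(1-\frac1{7N})^N\ge1/8$, and the added item then has law $\pi(\cdot\mid A)$. The final set is therefore distributed as $A_I$, where $I\sim\mathrm{Bin}(r,p)$ is independent of the process. By (1) and submodularity, the expected gains are nonincreasing, so $\mathbb Ef(A_i)\ge(i/r)\,\mathbb Ef(A_r)$. The final set lies in $S$, has at most $k$ items, and has expected value at least $p\,\mathbb Ef(A_r)$. □

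**Proof of Proposition 1.** The resource bounds follow from Lemmas 1 and 2. By Hoeffding's inequality, with probability at least $1-\epsilon/2$ all estimates are accurate to within $\delta/4$. Exponential weights with rate $\delta$ has regret at most $(\log n)/\delta+\delta R/8$ on any sequence of gains in $[0,1]$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). This is at most $\delta R/2$. So when the estimates are accurate, every $y$ satisfies

$$\frac1R\sum_tg_{x_t}(y)\le\frac1R\sum_t\sum_{y'}x_t(y')g_{x_t}(y')+\delta.$$

Sum over $y\in S^*$ and apply parts 1 and 2 of Lemma 3. With $\bar V=\frac1R\sum_tV(x_t)$, we get

$$\mathrm{OPT}-\epsilon\le\Big(1+\frac kr+\frac{196\,\ell}\lambda\Big)\bar V\le198\max\Big\{\frac kr,\frac\ell\lambda\Big\}\bar V.$$

Part 3 completes the proof. □

**Proof of Theorem 1(a).** If a random subset of $T$ contains each element with probability $p$, submodularity gives it expected value at least $pf(T)$. So a uniformly random $\ell$-set has ratio $\ell/n$.

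It remains to achieve a constant multiple of $\alpha=\psi/600$. If $\alpha\ell<1$, estimate each $\mathbb Ef(\{y\})$ and output the best single item, which has value at least $\mathrm{OPT}/\ell$ up to estimation error. Otherwise run ExtrapolatedGreedy with

$$r=\lceil\alpha k\rceil,\qquad d=\lceil6\alpha\ell/q\rceil,\qquad b=\lceil\alpha\ell/(rd^2)\rceil.$$

Then $\alpha k\le r\le k$ and $\lambda\ge\alpha\ell$. Take $C\ge2C_0$. By Proposition 1, it suffices to check that

$$\lambda\le\ell,\qquad2rbd\le q,\qquad r(d-1)\le\tfrac1{24}\log m.$$

If $d=1$, then $r\le2\alpha\ell$ gives $\lambda=rb\le3\alpha\ell\le\min\{\ell,q/2\}$, and all three conditions hold.

If $d\ge2$, then $\alpha>q/(6\ell)$ and $d\le12\alpha\ell/q$. Since $600\alpha\le\sqrt{qJ/(k\ell)}$, we get $J\ge2qk/\ell$, and hence $J\le2\log m$. Also $r\alpha\ell\le\max\{\alpha\ell,2\alpha^2k\ell\}\le qJ/600$. Therefore

$$rd\le J/50\le\min\{q/50,\ (\log m)/25\}.$$

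Finally, $2rbd\le2\alpha\ell/d+2rd\le q$ and $\lambda\le\alpha\ell+rd^2\le2\alpha\ell\le\ell$. □

**Proof of Theorem 2.** Take $\Phi_0$ from Lemma 2 with $b=1$ and $d=\lceil\sqrt{\ell/k}\rceil$. Put $\Phi=1-(1-\Phi_0)^M$, where $M=\lceil28\log(4/\epsilon)\rceil$. By concavity of $y\mapsto1-(1-y/28)^M$,

$$\Phi(s)\ge(1-\epsilon/4)\min\{1,s\ell/k\}.$$

For an $\ell$-set $S$, run the process for $k$ steps with $x$ uniform on $S$, and let $V_S=\mathbb Ef(A_k)$. By (1), each expected gain is at least $(1-\epsilon/4)/k$ times the sum of the $k$ largest marginals in $S$. That sum is at least $f(T)-f(A_{i-1})$ for every $T\subseteq S$ with $|T|\le k$. The usual greedy recurrence gives

$$(1-1/e-\epsilon/4)\,G(S)\le V_S\le G(S).$$

Let $q=k\deg\Phi=O(\sqrt{k\ell}\log(1/\epsilon))$. If all $q$ items shown to a user lie in $S$, they are independent and uniform on $S$. In that case use them as the samples in Lemma 1 and multiply the estimate by $(n/\ell)^q$. Otherwise report 0. This is an unbiased estimate of $V_S$, bounded by $(e^2n/\ell)^q$ in absolute value.

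By Hoeffding's inequality and a union bound over at most $n^\ell$ sets, the stated $m$ estimates every $V_S$ to within $\epsilon/4$, with probability at least $1-\epsilon/4$. Output the set with the largest estimate. □

## 6. Conclusions

A good summary can be learned from users who each see far fewer items than it contains. We determined the trade-off between items per user, number of users and approximation ratio, and located a statistical threshold at $1-1/e$. Reaching $\sqrt{k\ell}$ items per user takes exponentially many users, and Theorem 1 shows that this cost is unavoidable without further assumptions on $\mathbb D$. Our algorithms are for cardinality constraints. Whether the same trade-off holds for every matroid of rank $k$ remains open.

## A. Omitted Proofs

A *test* is a deterministic adaptive procedure that shows at most $q$ items to one user $f$ and outputs $h(f)\in[0,1]$. For a measure $\mu$ on users, write $\mu(h)=\int h\,d\mu$.

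**Lemma 4.** *If $|\mathbb D(h)-\mathbb D'(h)|\le\xi$ for all tests $h$, then the outputs of a $(q,m)$-learner under $\mathbb D$ and $\mathbb D'$ are within total variation distance $m\xi$.*

*Proof.* Switch the users from $\mathbb D$ to $\mathbb D'$ one at a time. Once the learner's coins and all other users are fixed, the indicator of any event about the output is a test of the switched user. □

### A.1. Proof of Theorem 1(b)

We hide a good block of $\ell$ items, and add a population of low total value that cancels the evidence for it. Set

$$d=\min\Big\{q,\Big\lceil3\log m+\frac{qk}\ell\Big\rceil\Big\},\quad\sigma=\sqrt{\frac{kqd}\ell},\quad j=\lfloor15\sigma\rfloor,\quad t_0=\frac k{15\ell},\quad t_1=\frac d{15q}.$$

Then $d\le4J$ and $t_0\le t_1<1$. Fix $B=\lfloor n/\ell\rfloor$ disjoint blocks $\Omega_1,\dots,\Omega_B$ of size $\ell$, and let $\Omega_U=\bigcup_{v\in U}\Omega_v$. For a set $W\subseteq\Omega$ of liked items, a set $U\subseteq[B]$ and an integer $a\ge1$, define

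$$f_{W,U,a}(T)=\tfrac1k\min\{|T\cap W|,\ j+|T\cap W\cap\Omega_U|,\ a,\ k\}.$$

This is $1/k$ times the rank function of a truncated partition matroid. We write $W\sim t$ when each item is included independently with probability $t$, and similarly $U\sim\theta$ for blocks.

**What a test sees.** Fix a test $h$ and let $R_{U,a}(t)=\mathbb E_{W\sim t}\,h(f_{W,U,a})$. Given $U$ and $a$, the test is a decision tree of depth at most $q$ in the bits of $W$. Hence

$$R_{U,a}(t)=\sum_{\omega\in\{0,1\}^q}\beta_\omega\,t^{|\omega|}(1-t)^{q-|\omega|}\quad\text{with }\beta_\omega\in[0,1].$$

Its coefficient of $t^i$ is at most $2^i\binom qi\le(2eq/i)^i$ in absolute value. On $[0,t_1]$, a term of degree $i>d$ is thus at most $(2e/15)^i\le e^{-i}$, and there are no such terms if $d=q$. So discarding all terms of degree above $d$ changes $R_{U,a}$ by at most $\xi=m^{-3}$ on $[0,t_1]$.

By inclusion–exclusion, the coefficient of $t^a$ in $R_{U,k}$ is

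$$H_a(U)=\sum_{Y\subseteq\Omega,\,|Y|=a}\ \sum_{W\subseteq Y}(-1)^{a-|W|}h(f_{W,U,k}).$$

Only sets with $|W|\le a$ occur here. This has three consequences:

- $H_a(U)$ is also the coefficient of $t^a$ in $R_{U,a}$.
- If $a\le j$, then $H_a(U)$ does not depend on $U$.
- Each summand depends on the membership in $U$ of at most $a$ blocks. So $\mathbb E_{U\sim\theta}[H_a(U)\mid v\in U]$ is a polynomial in $\theta$ of degree at most $a$, whose value at 0 is $H_a(\{v\})$.

**The cancelling population.** For $j<a\le d$, Markov's inequality and duality give two signed measures.

- The measure $\nu_a$ on $[0,t_1]$ extracts the coefficient of $t^a$ from polynomials of degree at most $d$. It satisfies $\|\nu_a\|\le t_1^{-a}(ed/a)^{2a}$.
- The measure $\kappa_a$ on $[1/2,1]$ evaluates polynomials of degree at most $a$ at 0. It satisfies $\|\kappa_a\|\le e^{2a}$, since rescaling $[1/2,1]$ to $[0,1]$ sends 0 to $-1$.

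Let $\Lambda_a$ be the positive measure on tuples $(a,t,\theta,W,U)$ that weights $(t,\theta)$ by $2t_0^a\,|\nu_a|\otimes|\kappa_a|$ and then draws $W\sim t$ and $U\sim\theta$. A tuple represents the user $f_{W,U,a}$. Put $\Lambda=\sum_{j<a\le d}\Lambda_a$ and

$$\zeta_v=\operatorname{sign}\nu_a(t)\cdot\operatorname{sign}\kappa_a(\theta)\cdot\frac{\mathbf 1[v\in U]}{2\theta}\in[-1,1].$$

Let $Y_v$ be the law of $f_{W,\{v\},k}$ for $W\sim t_0$, and define

$$\mathbb D_v=\frac{Y_v+(1-\zeta_v)\Lambda}{1+\|\Lambda\|}.$$

Each $\nu_a$ annihilates constants, so $\int\zeta_v\,d\Lambda=0$ and $\mathbb D_v$ is a probability distribution.

**Indistinguishability.** By the first and third consequences above,

$$\int\zeta_vh\,d\Lambda_a=t_0^a\iint\mathbb E_{U\sim\theta}[R_{U,a}(t)\mid v\in U]\,d\nu_a(t)\,d\kappa_a(\theta)$$

is within $\xi\|\Lambda_a\|$ of $t_0^aH_a(\{v\})$. Also, $Y_v(h)$ is within $\xi$ of $\sum_{a\le d}t_0^aH_a(\{v\})$. The terms with $a>j$ therefore cancel in $\mathbb D_v(h)$, and the remaining terms do not depend on $v$. Thus $|\mathbb D_v(h)-\mathbb D_1(h)|\le2\xi$ for all $v$.

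**Values.** We have $\|\Lambda_a\|\le2(e^2\sigma/a)^{2a}$, and $e^2\sigma/a<1/2$ for $a>j$. Hence $\|\Lambda\|\le2/3$ and $\sum_aa\|\Lambda_a\|=O(\min\{1,\sigma^2\})$. Moreover $j=O(\min\{\sigma,\sigma^2\})$, because $j=0$ when $\sigma<1/15$. A user from $\Lambda_a$ never has value above $a/k$. So under $\mathbb D_v$, every set $S$ satisfies

$$G(S)\le\frac{j+t_0|S\cap\Omega_v|+2\sum_aa\|\Lambda_a\|}{k}\le O\Big(\min\Big\{\frac{qJ}\ell,\sqrt{\frac{qJ}{k\ell}}\Big\}\Big)+\frac{|S\cap\Omega_v|}{\ell}.$$

On the other hand, let $X\sim\mathrm{Bin}(\ell,t_0)$. Then

$$G(\Omega_v)\ge\tfrac35\,\mathbb E\min\{X/k,1\}\ge\tfrac35\,\mathbb E\big[1-(1-1/k)^X\big]\ge\tfrac35(1-e^{-1/15})\ge\tfrac1{27}.$$

Choose $v$ so that the learner's output under $\mathbb D_1$ has $\mathbb E|S\cap\Omega_v|/\ell\le1/B\le2\ell/n$. By Lemma 4, under $\mathbb D_v$ this expectation is at most $2\ell/n+2m^{-2}\le4\ell/n$. Together with $G\le1$, this gives $\mathbb E\,G(S)=O(\rho)$. □

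### A.2. Proof of Theorem 3

We first construct submodular functions with many overlapping optima that can be switched on independently.

**Lemma 5.** *For every $\eta\in(0,1/4)$ there is a $\beta>0$ with the following property. Let $\mathcal A$ be a family of $k$-subsets of $\Omega$ whose pairwise intersections have size at most $\beta k$. Then there are users $f_z$, indexed by $z\in\{0,1\}^{\mathcal A}$, such that:*

1. *$f_z(T)$ depends only on those $z_A$ with $|A\cap T|\ge\eta k$;*
2. *$f_z(A)=1-2\eta$ whenever $z_A=1$;*
3. *$f_0(T)\le1-1/e$ whenever $|T|\le k$.*

*Proof.* Put $K=\log\frac1{2\eta}$. Define a continuous function $\varphi$ on $[0,1]$ by $\varphi=0$ on $[0,\eta]$ and

$$1+\varphi'(y)=\frac1{1-(1-\eta)(y-\eta)}\qquad(y\ge\eta).$$

Then $1\le1+\varphi'\le1/\eta$, and $\varphi''=(1-\eta)(1+\varphi')^2$ for $y>\eta$. Integration gives $1+\varphi(1)\ge K+\eta$. Fix also a smooth $\chi:[0,1]\to[0,1]$ that is 0 on $[0,\eta/2]$ and 1 on $[\eta,1]$.

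For $x\in[0,1]^\Omega$ and $A\subseteq\Omega$, write $y_A=\frac1k\sum_{i\in A}x_i$. We work in the region $y_\Omega\le K+3$. Let $p=\lceil4(K+3)/\eta\rceil$. For small $\beta$, fewer than $p$ members of $\mathcal A$ have $y_A>\eta/2$, since otherwise $y_\Omega\ge p\eta/2-p^2\beta>K+3$. Define

$$P(x)=\sum_{\{A,A'\}}\chi(y_A)\chi(y_{A'})\,y_{A\cap A'}^2,\qquad u(x)=y_\Omega+\sum_{A\in\mathcal A}z_A\varphi(y_A)-\frac p{\eta^2}P(x),$$

where the first sum is over pairs of distinct members of $\mathcal A$. The penalty $P$ does not depend on $z$. Its purpose is to restore submodularity where two members overlap.

Write $\partial_i=k\,\partial/\partial x_i$, and let $O(\cdot)$ hide constants depending only on $\eta$. At most $p^2$ pairs contribute at any point, and $y_{A\cap A'}\le\beta$. Hence

$$P=O(\beta^2),\qquad\partial_iP=O(\beta),\qquad\partial_i\partial_jP=2\sum_{\{A,A'\}:\ i,j\in A\cap A'}\chi(y_A)\chi(y_{A'})+O(\beta).$$

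Let $\gamma_i=1+\sum_{A\ni i}z_A\varphi'(y_A)$, which lies in $[1,1+p/\eta]$. Then $\partial_iu=\gamma_i+O(\beta)$. We claim that, wherever the derivative exists,

$$\partial_i\partial_ju=\sum_{A\ni i,j}z_A\varphi''(y_A)-\frac p{\eta^2}\,\partial_i\partial_jP\le(1-\eta)\gamma_i\gamma_j+O(\beta).$$

If at most one $A\ni i,j$ has $y_A>\eta$, the sum is at most $(1-\eta)\gamma_i\gamma_j$ and $\partial_i\partial_jP\ge-O(\beta)$. If at least two do, the sum is at most $p/\eta^2$ and $\partial_i\partial_jP\ge2-O(\beta)$. The claim holds in both cases.

For small $\beta$ we conclude that $\partial_iu>0$ and $\partial_i\partial_ju\le\partial_iu\,\partial_ju$. So $F=1-e^{-u}$ has $\partial_iF\ge0$ and $\partial_i\partial_jF\le0$. The function $\partial_iF$ is continuous and piecewise smooth in $x_j$, so it is nonincreasing in $x_j$ throughout the region.

Set $f_z(T)=\min\{F(\mathbf 1_T),1-2\eta\}$ if $|T|\le(K+3)k$, and $f_z(T)=1-2\eta$ otherwise. For small $\beta$ we have $u\ge y_\Omega-\eta$ in the region. Hence $f_z(T)=1-2\eta$ for all $|T|\ge(K+1)k$.

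Monotonicity and submodularity need only be checked on quadruples $T$, $T\cup\{i\}$, $T\cup\{j\}$, $T\cup\{i,j\}$. If $|T|\ge(K+1)k$, the four values are equal. Otherwise the square they span lies in the region, where $F$ has both properties, and taking the minimum with a constant preserves them. Also $f_z(\emptyset)=0$.

Property 1 holds because $\varphi$ vanishes on $[0,\eta]$. Property 2 holds because $u(\mathbf 1_A)\ge1+\varphi(1)-O(\beta^2)\ge K$. Property 3 holds because $u\le y_\Omega$ when $z=0$. □

We now prove the theorem. Choose $\eta$ small in terms of $\epsilon$, take $\beta$ from Lemma 5, and let $C$ be large in terms of both. Since $q\ge1$, the hypothesis forces $\ell\ge k>C$.

Suppose first that $k>\beta\ell/e^2$. We may assume $m\ge n$, since a learner can ignore users. Theorem 1(b) bounds the ratio by $O(\ell/n+q/\sqrt{k\ell})=O(1/(C\sqrt\beta))$, which is below $1/2$. From now on assume $k\le\beta\ell/e^2$.

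**A family that is hard to see.** Choose $N=\ell^4$ independent uniform $k$-subsets of an $\ell$-set. For such a subset $A$ and a fixed set $Q$, the hypergeometric tail bound gives

$$\Pr[\,|A\cap Q|\ge\theta k\,]\le\Big(\frac{e|Q|}{\theta\ell}\Big)^{\theta k}.$$

Two members therefore share at least $\beta k$ items with probability at most $(ek/(\beta\ell))^{\beta k}\le\ell^{-9}$. Indeed, if $k\le\sqrt\ell$, the base is at most $\ell^{-1/4}$ and $\beta k\ge36$. If $k>\sqrt\ell$, the base is at most $1/e$ and $\beta k\ge9\log\ell$.

Say that $Q$ *sees* $A$ if $|A\cap Q|\ge\eta k$. For $|Q|\le q$, this has probability at most $\ell^{-\eta C}\le1/N$. So $Q$ sees at least $\ell$ members with probability at most $\binom N\ell N^{-\ell}\le1/\ell!$.

Take a union bound over all pairs and all of the at most $2^\ell$ sets $Q$. We obtain a family with pairwise intersections at most $\beta k$, in which every set of at most $q$ items sees fewer than $\ell$ members. Place a copy of it in each of $B=\lceil\ell/\eta\rceil$ disjoint blocks $\Omega_v$ of size $\ell$, and apply Lemma 5 to the union of the copies.

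**Indistinguishable switches.** Let $\nu$ be a signed measure on $[0,1]$ that extracts the coefficient of $t$ from polynomials of degree at most $\ell$, with $\|\nu\|\le2\ell^2$. It annihilates constants, so its positive and negative parts $\nu^\pm$ have equal mass, at most $\ell^2$.

On $\{0,1\}^N$, let $\mathrm{Ber}_t$ be the product measure with mean $t$, let $\delta_0$ be the point mass at 0, and let $\mathcal U$ be uniform on the unit vectors. With $Z=1+\|\nu^+\|/N\le1+\ell^{-2}$, define the distributions

$$\mu_0=\frac1Z\Big(\delta_0+\frac1N\int\mathrm{Ber}_t\,d\nu^+(t)\Big),\qquad\mu_1=\frac1Z\Big(\mathcal U+\frac1N\int\mathrm{Ber}_t\,d\nu^-(t)\Big).$$

If $\phi$ depends on at most $\ell$ bits, then $\mathrm{Ber}_t(\phi)$ is a polynomial of degree at most $\ell$ whose coefficient of $t$ is $N(\mathcal U(\phi)-\phi(0))$. Hence $\mu_0(\phi)=\mu_1(\phi)$.

Let $\mathbb D_v$ be the law of $f_z$ when the bits of block $v$ follow $\mu_1$ and those of every other block follow $\mu_0$, independently. By property 1, the restriction of $f_z$ to any fixed $q$ items depends on fewer than $\ell$ bits per block. Its law is therefore the same for all $v$. Each possible transcript of a test is an event determined by one such restriction, so $\mathbb D_v(h)$ does not depend on $v$. By Lemma 4, neither does the law of the learner's output.

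**Values.** The output meets at most $\ell$ blocks, so some $v$ has $\Pr[S\cap\Omega_v\ne\emptyset]\le\ell/B\le\eta$. Suppose $S$ misses $\Omega_v$. Under $\mathbb D_v$, with probability at least $1-\ell\cdot\ell^{-2}$, a new user's $z$ vanishes on every block that $S$ meets. Properties 1 and 3 then bound her value by $1-1/e$. Therefore

$$\mathbb E\,G(S)\le1-1/e+\eta+1/\ell.$$

By property 2, $\mathrm{OPT}\ge G(\Omega_v)\ge(1-2\eta)/(1+\ell^{-2})$. For small $\eta$ and large $C$, the ratio is at most $1-1/e+\epsilon$. □
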